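# How Much Can Adaptive Sampling Speed Up Change-Point Detection for Autocorrelated Data? A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Gaussian state space model with $q$ latent variables is monitored through $m$ of its $p$ sensors at a time. The model is known and stable, with isotropic noises and an injective steady-state gain. The change is an arbitrary vector of norm at least $\rho$, and the mean time to false alarm must be at least $\Gamma\ge400$ times the worst-case delay. Put $b=\log\Gamma$, and let $\rho^2/b$ be below a constant depending on the system. We determine the largest factor by which adaptive sampling can beat the best schedule drawn in advance. Its order is
$$G(q,b)=\begin{cases}(qb)^{1/4},& b\le q,\\ \sqrt b,& q\le b\le q^2,\\ q,& b\ge q^2.\end{cases}$$
The upper bound holds for every system and every $m$. It is exact up to constants when $b\ge q$ or $b\le q^{1-\delta}$ for a fixed $\delta>0$, and up to $\sqrt{\log q}$ otherwise. The factor $G$ is attained with $m=1$ and $p\le2q$. This needs autocorrelation: for temporally independent data with $m=1$ and $\Gamma\ge q$, the factor is $O(\log p\log q)$.

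## I. Introduction

Limits on power or bandwidth often allow only a few sensors to be read at each time. Xu, Xian, Zhang and Liu [1] studied this problem for autocorrelated data. They use a state space model, leave the change vector unrestricted, and steer the sensors with an upper confidence region. In their simulations, steering clearly outperforms random sampling.

This raises a question about the problem itself. How much is feedback worth, when the best adaptive scheme is compared with the best schedule that ignores the data? The usual asymptotic theory fixes the system and sends the false alarm rate to zero. It leaves open what happens when the dimension is large and the false alarm rate is moderate.

We answer the question for the worst-case delay over all changes of a given size, in the model of [1] under the two assumptions of Section III. Our contributions are as follows.

(i) For every system, feedback gains at most a factor of order $G(q,b)$, with an extra $\sqrt{\log q}$ only when $q^{1-o(1)}\le b<q$ (Theorem 1). At a fixed $\Gamma$ the bound is $q^{1/4}$. A gain of order $q$ requires $\log\Gamma\gtrsim q^2$.

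(ii) For every $q\ge12$ and $\Gamma\ge400$, some system with $m=1$ and $p\le 2q$ attains this factor (Theorem 2).

(iii) When $m$ and the memory of the system are bounded and $\Gamma\ge q$, the gain is $O(\log p\log q)$. The optimal delay is then given by one design value, up to a factor $O(\sqrt b\log q)$ (Theorem 3).

Section II reviews related work and Section III formulates the problem. Section IV develops the method and states the theorems. Section V presents the extremal system, and Section VI concludes. Proofs are in the Appendix.

## II. Related Work

### A. Partially observable change-point detection

Adaptive sampling rules for multivariate streams include those of [2], [3]. For conditionally independent observations, asymptotically optimal procedures are given in [4]–[6]. The theory in [1] treats autocorrelation with a diagonal transition matrix and does not compare adaptive with non-adaptive delays. We use the innovation likelihood of Willsky and Jones [7] and Lai's reduction of detection to testing in a window [8].

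### B. The value of adaptivity

Naghshvar and Javidi [9] study adaptivity gains for finitely many hypotheses as the error probability vanishes. Maiti, Xu and Jamieson [10] study them for best-arm identification in linear bandits. Arias-Castro [11] shows that adaptivity does not help to detect a vector from arbitrary unit-norm measurements at a constant error level.

The closest work is that of Acharya, Canonne, Liu, Sun and Tyagi [12], on testing uniformity of a distribution on $k$ points through constrained channels. They prove a lower bound for interactive protocols in terms of an operator norm times a nuclear norm. They also exhibit channels for which interaction gains $k^{1/4}$ at a constant error level. Our inequality (4) is a Gaussian counterpart of their bound, and the adaptive scheme of Section V follows the idea of their separation.

Lower bounds of this kind do not limit the gain, which requires a good non-adaptive scheme for every system. The new elements here are that scheme and its comparison with all adaptive ones, the dependence on $\Gamma$, and the role of autocorrelation. Our multiscale allocation uses Levin's work-investment idea [13], and the extremal system uses Kashin's subspaces [14].

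## III. Problem Formulation

Let $X_t\in\mathbb R^q$ and $Y_t\in\mathbb R^p$ satisfy
$$X_t=AX_{t-1}+f\,1\{t\ge\tau\}+w_t,\qquad Y_t=CX_t+v_t .$$
The noises $w_t\sim N(0,\sigma_q^2I)$ and $v_t\sim N(0,\sigma_r^2I)$ are independent. At time $t$ we read the coordinates of $Y_t$ in a set $Z(t)$ of size $m$. The change time $\tau\geq1$ and the change $f$ are unknown.

**Assumption 1.** The system is known, $q\ge2$, and $\sigma_q,\sigma_r>0$. The spectral radius of $A$ is below one and $X_0$ is stationary. The steady-state gain $\Phi=C(I-A)^{-1}$ has rank $q$.

The rank condition says that every change leaves a lasting trace in some sensor.

A *scheme* consists of a sampling rule and an alarm time $T$, both possibly randomized. It is *open-loop* if the whole schedule $(Z(t))$ is drawn independently of the data. Its alarm may use the readings in any way. Let $D_{\rm ad}$ be the infimum of all $n$ for which some scheme satisfies
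$$\sup_{\|f\|\ge\rho}\ \sup_\tau\ \mathrm E_{\tau,f}[T-\tau+1\mid T\ge\tau]\le n,\qquad \mathrm E_\infty T\ge\Gamma n. \tag{1}$$
Define $D_{\rm ol}$ in the same way over open-loop schemes, so that $D_{\rm ad}\le D_{\rm ol}$.

A *system constant* depends only on $(A,C,\sigma_q,\sigma_r,m)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

**Assumption 2.** $\Gamma\ge400$ and $\rho^2\le\varepsilon_0b$, where $b=\log\Gamma$ and $\varepsilon_0>0$ is a sufficiently small system constant.

This covers small changes at any $\Gamma\ge400$, and any fixed $\rho$ once $\Gamma$ is large. It makes the delay long compared with the transients of the system.

## IV. Methodology

### A. The information set

Define the memory of the system by
$$L=\Big\lceil\big\|\textstyle\sum_{k\ge0}A^kA'^k\big\|\Big\rceil .$$
Temporally independent data, $A=0$, have $L=1$.

For finitely supported weights $u=(u_t)$ in $\mathbb R^p$, put $|u|^2=\mathrm{Var}(\sum_tu_t'Y_t)$. A *word* $z$ is a finite sequence of sensor sets. Its information matrix $J(z)$ is defined by
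$$f'J(z)f=\sup_u\ \Big(\sum_tu_t'\Phi f\Big)^2\Big/|u|^2,$$
where $u$ ranges over weights on the entries read by $z$.

Let $\mathcal M$ consist of the positive semidefinite matrices dominated by a convex combination of the *generators* $J(z)/(2L)$, with $z$ of length $2L$. This set is compact and convex. By Assumption 1 it contains a positive definite matrix.

Now run the in-control Kalman filter along any adaptive schedule. Given the past, the standardized innovation $e_t$ is $N(0,I)$ before the change and $N(H_tf,I)$ after it [7]. The matrix $H_t$ depends only on $\tau$ and the schedule up to time $t$. The log-likelihood ratio on $[\tau,\tau+N-1]$ is therefore
$$f'S-\tfrac12f'Jf,\qquad S=\sum_t H_t'e_t,\qquad J=\sum_t H_t'H_t. \tag{2}$$

**Lemma 1.** (a) There is a system constant $c_1$ such that $J\in36(N+c_1)\mathcal M$ for every realized schedule. Likewise $J(z)\in36(N+c_1)\mathcal M$ for every word of length $N$.

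(b) Cut time into blocks of length $2L$, and let $u^{(i)}$ be the restriction of $u$ to block $i$. Then $|u|^2\le7\sum_i|u^{(i)}|^2$.

Conversely, every matrix in $\mathcal M$ can be realized.

**Lemma 2.** There are system constants $c_2,c_3$ with the following property. Let $t>0$ and $M=FF'\in\mathcal M$, with $F$ of size $q\times s$. Then there is an *experiment* $(t,M)$ that follows a fixed word of at most $7t+c_2$ steps and returns a vector in $\mathbb R^s$. Given the earlier experiments, this vector is:

- $N(0,I)$ if no change has occurred by the end of the experiment;
- $N(\sqrt t\,F'f+e,I)$ with $\|e\|\le c_3\|f\|$, if the change occurred no later than its start.

We take $\varepsilon_0\le c_3^{-2}$, so that $\|e\|\le\sqrt b\,\|f\|/\rho$.

### B. A lower bound for all schemes

Put
$$h(f)=\max_{M\in\mathcal M}f'Mf,\qquad \alpha(\Sigma)=\max_{M\in\mathcal M}\mathrm{tr}(\Sigma M),\qquad \beta(\Sigma)=\max_{M\in\mathcal M}\|\Sigma^{1/2}M\Sigma^{1/2}\|.$$
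Since $\mathcal M$ is downward closed, $h(f)=\max(v'f)^2$ and $\beta(\Sigma)=\max v'\Sigma v$, with both maxima over $vv'\in\mathcal M$. Also $\beta\le\alpha$.

**Proposition 1.** Let a scheme satisfy (1), and put $N_*=36(5n+c_1)$. Let $f\sim N(0,\Sigma_0)$ with $\mathrm{tr}\,\Sigma_0\ge25\rho^2$. There is a window $[\tau,\tau+N-1]$ with $N\le5n$ such that, given $T\ge\tau$, the posterior mean $\hat f$ at its end satisfies
$$b\le2N_*\,\mathrm Eh(\hat f). \tag{3}$$
Consequently
$$b\le2N_*^2\,\alpha(\Sigma_0)\beta(\Sigma_0), \tag{4}$$
$$b\le2N_*\,\mathrm Eh(f). \tag{5}$$
If the scheme is open-loop, then with $\varphi(y)=y-\log(1+y)$,
$$b\le2\max_{M\in\mathcal M}\mathrm{tr}\,\varphi\big(N_*\Sigma_0^{1/2}M\Sigma_0^{1/2}\big). \tag{6}$$

### C. Multiscale open-loop sampling

Put $\kappa_s=b+\sqrt{sb}$. This is the order of the noncentrality that a chi-square test with $s$ degrees of freedom needs at level $e^{-b}$. For $0<\theta\le1$, let
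$$j_*=\lfloor\log_2(2q^2)\rfloor,\qquad S_\theta=\sum_{j=0}^{j_*}2^{-(1-\theta)j}(1+j/b).$$
For $\theta<1$, the sum $S_\theta$ is bounded in terms of $\theta$ alone. If $b\gtrsim\log q$, then $S_1\lesssim\log q$.

**Algorithm 1.** The inputs are a budget $B$, a matrix $\bar M\in\mathcal M$, and a law $\mu$ on pairs $(M,s)$ with $M\in\mathcal M$ and $\mathrm{rank}\,M\le s\le q$. Put
$$t_j=100\,B\,2^{-j}(1+j/b)/\rho^2,\qquad x_j=2(b+j).$$
Repeat the following cycle, padded to a fixed length.

1. Run $(t_0,\bar M)$, and assign it $j=0$ and $s=q$.
2. For each $j=0,\dots,j_*$, draw $n_j=\lceil2^{\theta j}/S_\theta\rceil$ independent pairs from $\mu$. Run $(t_j,M)$ for each pair.
3. Raise an alarm at the end of the cycle if some output has squared norm above $s+2\sqrt{sx_j}+2x_j$.

Step 1 pools weak evidence from all directions. Step 2 catches changes that show up strongly in a small fraction of the experiments. If no choice of inputs works, minimax duality supplies a hard distribution of changes.

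**Proposition 2.** For every $B>0$ and $0<\theta\le1$, at least one of the following holds.

(I) Algorithm 1 with suitable inputs gives $D_{\rm ol}\lesssim B/\rho^2+c_4$, where $c_4$ is a system constant.

(II) There are a measure $\nu$ on the unit sphere, of mass in $[1/2,1]$, and a matrix $\Sigma$ such that
$$\Sigma_\nu:=\int gg'\,d\nu\preceq\Sigma,\qquad gg'\preceq2q\Sigma\ \ \nu\text{-a.e.},\qquad \alpha(\Sigma)\le\kappa_q/B, \tag{7}$$
$$\|g'Mg\|_{L^\theta(\nu)}\le(2S_\theta)^{1/\theta}\kappa_s/B\quad\text{for all }M\in\mathcal M\text{ of rank at most }s. \tag{8}$$

### D. The gain from adaptive sampling

**Theorem 1.** Under Assumptions 1–2, for all $p$ and $m$,
$$D_{\rm ol}\lesssim G(q,b)\sqrt{\log q}\;D_{\rm ad}.$$
The factor $\sqrt{\log q}$ can be omitted if $b\ge q$. If $b\le q^{1-\delta}$ with $0<\delta\le1$, it can be replaced by a constant depending only on $\delta$.

**Theorem 2.** For every $q\ge12$ and $\Gamma\ge400$, there is a system satisfying Assumption 1, with $m=1$ and $p\le2q$, such that under Assumption 2
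$$D_{\rm ol}\gtrsim\frac{qb}{\rho^2},\qquad D_{\rm ad}\lesssim\frac{qb}{\rho^2\,G(q,b)} .$$

**Theorem 3.** Suppose that Assumptions 1–2 hold and $\Gamma\ge q$. Put $r=\min(q,2mL)$ and $\lambda_*=\max_{M\in\mathcal M}\lambda_{\min}(M)$. Then
$$\frac{\sqrt b}{\rho^2\lambda_*}\lesssim D_{\rm ad}\le D_{\rm ol}\lesssim\frac{\kappa_r\log q}{\rho^2\lambda_*},
\qquad
\frac{D_{\rm ol}}{D_{\rm ad}}\lesssim\log q\cdot\min\{\sqrt{\kappa_r},\ mL\log p\}.$$

With $m=1$, $p\le2q$ and $\Gamma\ge q$, the gain is thus $O(\log^2q)$ for temporally independent data, however large $\Gamma$ is. With autocorrelation it can be a power of $q$.

## V. Case Study: An Extremal System

Put
$$k=\lfloor q/6\rfloor,\qquad d=2k,\qquad \varepsilon=\big(q\min(q,b)\big)^{-1/2},\qquad a=1-1/d,\qquad \Lambda^2=d^3/\varepsilon .$$
By Kashin's theorem [14], there is an orthogonal $d\times d$ matrix $[U\ W]$, with $U$ of size $d\times k$, such that
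$$\|Uy\|_1\ge c_0\sqrt d\,\|y\|\quad\text{for all }y\in\mathbb R^k, \tag{9}$$
where $c_0>0$ is universal.

The state consists of $x,\zeta\in\mathbb R^k$, of $\eta,\tilde\eta\in\mathbb R^{d-1}$, and of idle coordinates that bring the dimension to $q$. The only nonzero parts of $A$ are given by
$$\zeta_t=a\zeta_{t-1}+\text{noise},\qquad \tilde\eta_t=\Lambda\eta_{t-1}+\text{noise}.$$
Let $\sigma_r=1$ and $\sigma_q=\sigma$, where $\sigma$ is small and is fixed in Appendix F. With the convention $\eta_d=\tilde\eta_0=0$, the sensors are as follows.

| Sensor | Reading before measurement noise |
|---|---|
| Sweep $j$, for $j\le d$ | $\sqrt{\varepsilon d}\,(Ux)_j+(W\zeta)_j/(\sigma\sqrt d)$ |
| Chain $(j,\pm)$, for $j\le d$ | $\pm\sqrt d\,(Ux)_j+(\Lambda\eta_j-\tilde\eta_{j-1})/\sigma$ |
| Direct $i$, for each coordinate outside $x$ | $\sqrt q\,((I-A)X)_i$ |

There are $q+5k\le2q$ sensors. The direct sensors identify the change outside $x$, and the sweep sensors then identify the rest. So Assumption 1 holds.

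The slow noise $\zeta$ cancels only if many sweep sensors are combined. A sweep therefore gives weak information in all directions of $x$ and cannot be focused. The large noise in the chain sensors cancels only if positions $1,\dots,d$ are read at consecutive times. A chain therefore gives strong information in one direction, chosen through the signs.

**Lemma 3.** For a universal $c>0$, the set $\mathcal M$ of this system contains $c\varepsilon I$ and $c\,vv'$ for every unit vector $v\in\mathbb R^q$. The $x$-block of every $M\in\mathcal M$ satisfies $M_{xx}\preceq M_1+c^{-1}\varepsilon I$ for some $M_1\succeq0$ with $\mathrm{tr}\,M_1\le4$.

An adaptive scheme can use the weak information to aim the strong measurement. An open-loop scheme must aim blindly.

## VI. Conclusion

For a change of unknown direction, under Assumptions 1–2, the largest value of feedback is $G(q,b)$, up to $\sqrt{\log q}$ in one range of $b$. With one sensor at a time and $p\le 2q$, autocorrelation can raise this value from polylogarithmic to polynomial in $q$.

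The results concern the worst direction of change, and a particular change may benefit more. The constants are not optimized, and we do not claim that the inputs of Algorithm 1 can be computed efficiently. Two questions remain open. One is whether $\sqrt{\log q}$ can be removed when $q^{1-o(1)}\le b<q$. The other is the corresponding law for structured classes of changes in autocorrelated systems.

## Appendix

### A. Proof of Lemma 1

Extend the in-control process to all integer times. For weights $u$, define the adjoint sequence by $\lambda_t=A'\lambda_{t+1}+C'u_t$, with $\lambda_t=0$ for large $t$. The noise in $\sum u_t'Y_t$ is $\sum(\lambda_t'w_t+u_t'v_t)$. Hence
$$|u|^2=\sum_{t\in\mathbb Z}\big(\sigma_q^2\|\lambda_t\|^2+\sigma_r^2\|u_t\|^2\big).$$
Call $\sigma_q^2\sum\|\lambda_t\|^2$ the *energy* of $\lambda$.

The stationary covariance $P$ of the state satisfies $P\preceq L\sigma_q^2I$. Therefore $APA'=P-\sigma_q^2I\preceq(1-1/L)P$. If $u$ vanishes before time $s$, then for $k\ge0$,
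$$\sigma_q^2\sum_{t\le s-k}\|\lambda_t\|^2=\lambda_s'A^kPA'^k\lambda_s\le(1-1/L)^k\,\lambda_s'P\lambda_s. \tag{10}$$

*Part (b).* Let $E_i$ be the energy of the adjoint of $u^{(i)}$. This adjoint vanishes after block $i$. By (10), its energy on block $i-k$ is at most $e^{-2(k-1)}E_i$ for $k\ge1$. Apply the triangle inequality over the lag $k$. The energy of the adjoint of $u$ is then at most
$$\Big(1+\frac1{1-e^{-1}}\Big)^2\sum_iE_i\le7\sum_iE_i .$$
The measurement noise terms add exactly, which proves (b).

*Part (a).* Fix the schedule. For $t\ge\tau$, the mean of $Y_t$ is
$$\mu_t=\Phi f-CA^{t-\tau+1}(I-A)^{-1}f.$$
The quantity $f'Jf$ is the supremum, over weights on the readings in the window, of $(\sum u_t'\mu_t)^2$ divided by the variance of $\sum u_t'Y_t$ given the earlier readings. Conditioning on all noises before $\tau$ can only reduce this variance. So it is at least
$$V=\sum_{t\ge\tau}\big(\sigma_q^2\|\lambda_t\|^2+\sigma_r^2\|u_t\|^2\big).$$

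Cut $[\tau,\infty)$ into intervals $I_1,I_2,\dots$ of length $L$, and let $s_i\in I_i$ minimize $\|\lambda_t\|$ on $I_i$. Let $\ell^i$ be the sequence equal to $A'^{\,s_i-t}\lambda_{s_i}$ for $t<s_i$, and to zero otherwise. Its energy is at most $L\sigma_q^2\|\lambda_{s_i}\|^2$, which is at most the energy of $\lambda$ on $I_i$.

The piece $u^i=u1_{[s_i,s_{i+1})}$ has adjoint $\lambda1_{[s_i,s_{i+1})}+\ell^i-\ell^{i+1}$. It follows that $\sum_i|u^i|^2\le9V$.

Let $z^i$ be the word read on $I_i\cup I_{i+1}$, completed arbitrarily beyond the window. The sequence $\mu_t-1\{t\ge s_1\}\Phi f$, $t\ge\tau$, has $\ell^2$ norm at most a system constant times $\|f\|$. Also $\sigma_r^2\sum\|u_t\|^2\le V$. By Cauchy–Schwarz,
$$\Big(\sum u_t'\mu_t\Big)^2\le V\Big(18\sum_{i\le\lceil N/L\rceil}f'J(z^i)f+c'\|f\|^2\Big)$$
for a system constant $c'$.

Finally, $\sum_iJ(z^i)\in2(N+L)\mathcal M$, and $I$ lies in a multiple of $\mathcal M$. This proves the claim for $J$. The same argument with $\mu_t=\Phi f$ applies to $J(z)$, because $|u|^2\ge V$. ∎

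### B. Proof of Lemma 2

Let $K$ be the covariance of the whole sequence $(Y_t)_{t\ge1}$, and let $K_0$ be its block-diagonal part for blocks of length $2L$. By Lemma 1(b), $7K_0-K\succeq0$. Generate an independent Gaussian sequence with this covariance, and add it to the readings. The resulting noise has independent blocks. A block read with word $z$ then has information $J(z)/7$.

By Carathéodory's theorem, $M\preceq\sum_z\omega_zJ(z)/(2L)$ for a convex combination of at most $q^2+1$ words. Use word $z$ on $\lceil7t\omega_z/(2L)\rceil$ blocks. This takes at most $7t+2L(q^2+1)$ steps.

After the change, the whitened data are $N(Hf+e_0,I)$ with $H'H\succeq tFF'$. The transient $e_0$ has norm at most $c_3\|f\|$, by the formula for $\mu_t$. Choose a contraction $\Pi$ with $\Pi H=\sqrt t\,F'$. Apply $\Pi$ to the whitened data and add independent $N(0,I-\Pi\Pi')$ noise. ∎

We record a consequence. Consider a scheme that repeats a cycle of experiments of fixed length $\ell$ and decides from the current cycle only. Suppose a cycle raises an alarm with probability at most $3\Gamma^{-2}$ in control. Suppose also that it does so with probability at least $1/4$ when a change with $\|f\|\ge\rho$ occurs no later than its start. Cycles are independent, so the delay is at most $5\ell$ and $\mathrm E_\infty T\ge\Gamma^2\ell/3$. Hence
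$$\text{the scheme satisfies (1) with } n=5\ell. \tag{11}$$

### C. Proof of Proposition 1

Put $N=\lceil4n\rceil\le5n$, and let sampling continue after the alarm. There is a $\tau$ with $\mathrm P_\infty(T\ge\tau)>0$ and
$$\mathrm P_\infty(T<\tau+N\mid T\ge\tau)\le N/(\Gamma n)\le5/\Gamma .$$
Otherwise, summing over $\tau=1,N+1,2N+1,\dots$ would give $\mathrm E_\infty T<\Gamma n$. Condition on $T\ge\tau$ from now on. This event is independent of $f$.

We have $\mathrm Ee^{-\|f\|^2/(2\rho^2)}\le(\mathrm{tr}\,\Sigma_0/\rho^2)^{-1/2}\le1/5$. Thus $\mathrm P(\|f\|<\rho)\le\sqrt e/5<1/3$. When $\|f\|\ge\rho$, Markov's inequality gives an alarm in the window with probability at least $3/4$. Under the mixture, this probability is therefore at least $1/2$. By data processing, the divergence of the mixture from the in-control law satisfies
$$\mathrm{KL}\ge\tfrac12\log(\Gamma/5)-\log2\ge b/4 .$$

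Write $f=\Sigma_0^{1/2}y$ with $y\sim N(0,I)$, and put $\tilde J=\Sigma_0^{1/2}J\Sigma_0^{1/2}$. By (2), the posterior of $y$ is Gaussian with covariance $(I+\tilde J)^{-1}$ and some mean $\hat y$. The mixture log-likelihood ratio is
$$\tfrac12\hat y'(I+\tilde J)\hat y-\tfrac12\log\det(I+\tilde J).$$
The law of total variance gives
$$\mathrm E\|\hat y\|^2=\mathrm E\,\mathrm{tr}\big(I-(I+\tilde J)^{-1}\big)\le\mathrm E\log\det(I+\tilde J)\le\mathrm E\,\mathrm{tr}\,\tilde J .$$
Hence $\mathrm{KL}\le\frac12\mathrm E\,\hat f'J\hat f$. Since $J\in N_*\mathcal M$ by Lemma 1, this proves (3).

Inequality (4) follows from $h(\hat f)\le\beta(\Sigma_0)\|\hat y\|^2$ and $\mathrm{tr}\,\tilde J\le N_*\alpha(\Sigma_0)$. Inequality (5) follows from Jensen's inequality, since $h$ is convex.

For an open-loop scheme, condition on the schedule. Then $J$ is fixed, and the Gaussian divergence equals $\frac12\mathrm{tr}\,\varphi(\tilde J)$. This proves (6). ∎

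### D. Proof of Proposition 2

Consider a zero-sum game in which nature picks a unit vector $g$. The designer picks either

- a matrix $M\in\mathcal M$, with payoff $Bg'Mg/\kappa_q$; or
- a pair $(M,s)$ with $\mathrm{rank}\,M\le s\le q$, with payoff $\min(R,2q^2)^\theta/(2S_\theta)$, where $R=Bg'Mg/\kappa_s$.

The action sets are compact and the payoff is continuous. So the game has a value in mixed strategies.

*The value is at most one.* Let $\pi$ be optimal for nature, and put $\Sigma=\int gg'd\pi$. Then $\alpha(\Sigma)\le\kappa_q/B$. Let $\nu$ be the restriction of $\pi$ to the set where $g$ is in the range of $\Sigma$ and $g'\Sigma^+g\le2q$. By Markov's inequality its mass is at least $1/2$, so (7) holds.

On this set, $R\le2q\kappa_q/\kappa_1\le2q^2$. The truncation is thus inactive, and (8) follows. This is alternative (II).

*The value exceeds one.* Choose a finitely supported strategy with payoff above one against every $g$. Let $\bar M$ be the mean of its moves of the first kind, and let $\mu$ be the law of its moves of the second kind. If a kind is not used, choose that input arbitrarily. For every unit vector $g$,
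$$Bg'\bar Mg\ge\kappa_q\qquad\text{or}\qquad\mathrm E_\mu\min(R,2q^2)^\theta\ge2S_\theta. \tag{12}$$

Run Algorithm 1. We have
$$\sum_jn_j2^{-j}(1+j/b)\le1+\sum_j2^{-j}(1+j)\le5,$$
and a cycle has at most $4q^2+1$ experiments. So the cycle length is $\lesssim B/\rho^2+c_4$.

The bound $\mathrm P(\chi_s^2>s+2\sqrt{sx}+2x)\le e^{-x}$ of [15], together with $n_j\le2^j$, shows that a cycle has false alarm probability at most $3\Gamma^{-2}$.

Now let $\|f\|\ge\rho$ and $g=f/\|f\|$. Call an experiment of level $j$ a *hit* if its value of $R$ is at least $2^j$. In the first case of (12), step 1 is a hit. In the second case, put $p_j=\mu(R\ge2^j)$. Then
$$2S_\theta\le1+2\sum_{j\le j_*}2^{\theta j}p_j,$$
so $\sum_jn_jp_j\ge1/2$. A hit therefore occurs with probability at least $1-e^{-1/2}>1/3$.

By Lemma 2, the mean of the output of a hit has norm at least $9\sqrt{(1+j/b)\kappa_s}$. Its noncentrality $\lambda$ is thus at least $40(\sqrt{sx_j}+x_j)$. The squared norm of the output has mean $s+\lambda$ and variance $2s+4\lambda$. By Chebyshev's inequality, it exceeds the threshold with probability at least $3/4$. Now (11) gives alternative (I). ∎

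### E. Proofs of Theorems 1 and 3

Apply (5) with $\Sigma_0$ of rank one and trace $25\rho^2$. It gives $N_*\gtrsim1/(\varepsilon_0\max_{\mathcal M}\|M\|)$. For small $\varepsilon_0$, the delay $D_{\rm ad}$ therefore exceeds any prescribed system constant. So $N_*\lesssim n$, and additive system constants can be dropped from upper bounds on the delays.

Fix a scheme satisfying (1). We show that alternative (II) forces $B\le K\rho^2n$, where $K$ has the order claimed for $D_{\rm ol}/D_{\rm ad}$. Then (I) holds for $B=2K\rho^2n$, which gives $D_{\rm ol}\lesssim Kn$.

Assume (II), and apply Proposition 1 with $\Sigma_0=50\rho^2\Sigma_\nu$. By (7), $\alpha(\Sigma_0)\lesssim\rho^2\kappa_q/B$.

**The case $b\ge q$.** Here $\kappa_q\le2b$. Inequality (4) with $\beta\le\alpha$ gives $B\lesssim\sqrt b\,\rho^2n$. Inequality (5) with $\mathrm Eh(f)\le q\,\alpha(\Sigma_0)$ gives $B\lesssim q\rho^2n$.

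**The case $\sqrt q\le b\le q$.** Take $\theta=1$. Applying (8) with $s=1$ gives $\beta(\Sigma_0)\lesssim\rho^2b\log q/B$. Then (4) gives
$$B\lesssim\sqrt{\kappa_q\log q}\;\rho^2n\lesssim(qb)^{1/4}\sqrt{\log q}\;\rho^2n .$$

**The case $b\le q^{1-\delta}$.** Constants may now depend on $\delta$. The choice $\delta=1/2$ covers the range left by the previous cases. Put
$$\theta=\frac1{1+\delta/8},\qquad\bar\theta=\frac1{1-\delta/8}.$$
Then $2\theta$ and $2\bar\theta$ are conjugate exponents. All norms below are taken with respect to $\nu$.

We first improve the integrability in (8), by showing that
$$\|g'Mg\|_{\bar\theta}\lesssim\kappa_q/B\qquad\text{for all }M\in\mathcal M. \tag{13}$$
Order the eigenvalues of $M^{1/2}\Sigma M^{1/2}$ decreasingly. For $s=1,2,4,\dots\le q$, let $\Pi_s$ project onto the eigenvectors with indices in $[s,2s)$. The matrices $M_s=M^{1/2}\Pi_sM^{1/2}$ lie in $\mathcal M$, have rank at most $s$, and sum to $M$.

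The $s$-th eigenvalue is at most $\kappa_q/(Bs)$. So (7) gives
$$\|g'M_sg\|_\infty\le2(q/s)\,\kappa_q/B .$$
Since $b\le q^{1-\delta}$, we have $\kappa_s\le2(s/q)^{\delta/2}\kappa_q$. So (8) gives
$$\|g'M_sg\|_\theta\lesssim(s/q)^{\delta/2}\,\kappa_q/B .$$
Interpolating with $\omega=\theta/\bar\theta$,
$$\|g'M_sg\|_{\bar\theta}\lesssim(s/q)^{\omega\delta/2-(1-\omega)}\,\kappa_q/B .$$
The exponent is positive, because $(1-\delta/8)\delta/2>\delta/4$. Summing over $s$ proves (13).

Next we bound $\mathrm Eh(\hat f)$. With $\hat y$ as in Appendix C, put $\xi(g)=\hat y'(\Sigma_\nu^+)^{1/2}g$. Then
$$\hat f=\sqrt{50}\,\rho\int g\,\xi(g)\,d\nu(g).$$
Hölder's inequality and (8) with $s=1$ give
$$h(\hat f)\le50\rho^2\max_{vv'\in\mathcal M}\|v'g\|_{2\theta}^2\;\|\xi\|_{2\bar\theta}^2\lesssim\frac{\rho^2b}{B}\,\|\xi\|_{2\bar\theta}^2. \tag{14}$$

The successive posterior means of $y$ form a martingale starting at zero, with conditionally Gaussian increments. The conditional covariances of these increments sum to $I-(I+\tilde J)^{-1}\preceq\tilde J$. For $\nu$-almost every fixed $g$, the variable $\xi(g)$ is therefore the endpoint of such a martingale, with predictable variation at most $50\rho^2g'Jg$.

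For $\gamma\ge2$, Burkholder's inequality [16] bounds the $\gamma$-th moment of a martingale by a constant times
$$\mathrm E\Big(\sum\sigma_t^2\Big)^{\gamma/2}+\sum\mathrm E|\Delta_t|^\gamma,$$
where $\Delta_t$ are the increments and $\sigma_t^2$ their conditional variances. For conditionally Gaussian increments, the second term is at most a constant times the first. Taking $\gamma=2\bar\theta$,
$$\mathrm E|\xi(g)|^{2\bar\theta}\lesssim\rho^{2\bar\theta}\,\mathrm E(g'Jg)^{\bar\theta}.$$
Integrate over $g$, and use $J\in N_*\mathcal M$, inequality (13) and Jensen's inequality. This gives
$$\mathrm E\|\xi\|_{2\bar\theta}^2\lesssim\rho^2N_*\kappa_q/B .$$
Together with (3) and (14), we obtain $b\lesssim\rho^4n^2\,b\,\kappa_q/B^2$. Hence $B\lesssim(qb)^{1/4}\rho^2n$. This proves Theorem 1.

**Theorem 3.** Take $\theta=1$, so that $S_1\lesssim\log q$. The maximum defining $\alpha$ is attained at a generator, and generators have rank at most $r$. Under (II), inequality (8) gives
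$$\alpha(\Sigma_\nu)\lesssim\kappa_r\log q/B,\qquad\beta(\Sigma_\nu)\lesssim b\log q/B. \tag{15}$$

By the minimax theorem, $\lambda_*=\min\{\alpha(\Sigma):\Sigma\succeq0,\ \mathrm{tr}\,\Sigma=1\}$. Applying (4) to $25\rho^2$ times a minimizer gives the lower bound on $D_{\rm ad}$. Under (II), $\lambda_*\le2\alpha(\Sigma_\nu)$, so $B\lesssim\kappa_r\log q/\lambda_*$. Taking $B$ just above this bound gives the upper bound on $D_{\rm ol}$.

For the ratio, (4) and (15) give $B\lesssim\sqrt{\kappa_r}\,\log q\,\rho^2n$. This suffices when $b<r$, because then $\sqrt{\kappa_r}\le2mL$.

Suppose $b\ge r$. There are at most $p^{2mL}$ generators $M$, and each satisfies $\mathrm E\exp\big(f'Mf/(4\alpha(\Sigma_0))\big)\le\sqrt2$. Hence $\mathrm Eh(f)\lesssim\alpha(\Sigma_0)\,mL\log p$. Now (5), (15) and $\kappa_r\le2b$ give $B\lesssim mL\log p\,\log q\,\rho^2n$. ∎

### F. Proof of Lemma 3

The in-control state is $\sigma$ times a process that does not depend on $\sigma$. The noise in $Y$ is therefore a *main part* plus $\sigma$ times a fixed stationary process with bounded spectral density. The main part consists of $v_t$, the $\zeta$ terms of the sweep sensors, and the $\eta,\tilde\eta$ terms of the chain sensors.

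Let $|u|_0^2$ be the variance under the main part. It is at least $\sum\|u_t\|^2$. We can thus fix $\sigma$ so small that $\frac12|u|_0\le|u|\le2|u|_0$ for all $u$. Under the main part, the three groups of sensors are independent. Write $f=(f_x,f_{\rm rest})$.

**Attainable information.** By Lemma 1(a), if $J(z)\succeq NM$ for words of arbitrarily large length $N$, then $M/36\in\mathcal M$. We use three kinds of words.

*Direct sensors.* Cycling through them gives $f'J(z)f\ge N\|f_{\rm rest}\|^2/4$.

*Sweep sensors.* Read sensors $1,\dots,d$ in order, $R$ times. Fix a unit vector $y$, and give sensor $j$ the weight $(Uy)_j$. Since $W'U=0$, the steady-state mean is $R\sqrt{\varepsilon d}\,y'f_x$.

For any scalar weights $u_t$ on sweep sensors $j_t$,
$$|u|_0^2=\sum_tu_t^2+\frac1d\sum_{t\in\mathbb Z}\|\lambda_t\|^2,\qquad\lambda_t=a\lambda_{t+1}+u_tW'e_{j_t}, \tag{16}$$
where $e_j$ is the $j$-th coordinate vector. For our weights, the terms $u_tW'e_{j_t}$ sum to zero over each full sweep. Their sum over any interval therefore has norm at most $2$. Abel summation gives $\|\lambda_t\|\le2$, and $\lambda_t$ decays geometrically for $t\le0$. Hence $|u|_0^2\le5R+4\le9R$. Optimizing over $y$ gives $f'J(z)f\ge\varepsilon N\|f_x\|^2/36$.

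*Chain sensors.* Fix $s\in\{\pm1\}^d$, and put $v_s=U's/\sqrt d$, so that $\|v_s\|\le1$. Read $(1,s_1),\dots,(d,s_d)$ with weight $1$, then the same positions with opposite signs and weight $-1$, and repeat.

The contribution of $f_{\rm rest}$ cancels, and the mean is $Nv_s'f_x$. The terms in $\Lambda$ telescope along each pass, so $|u|_0^2\le2N$. Thus $f'J(z)f\ge N(v_s'f_x)^2/8$.

By (9), the convex hull of the vectors $v_s$ contains the ball of radius $c_0$. Moreover, $(\mathrm Ev)(\mathrm Ev)'\preceq\mathrm E\,vv'$ for any random vector $v$. Since $\mathcal M$ is convex and downward closed and $\varepsilon\le1$, the first claim follows.

**Upper bound.** It suffices to treat a word of length $N=2L$. Note that $N\ge2/(1-a^2)\ge d$. Let $f_{\rm rest}=0$. The direct sensors then carry no information under the main noise, and the contributions of the other two groups add.

*Sweep sensors.* Put $\bar u=\sum_tu_te_{j_t}$. The mean is $\sqrt{\varepsilon d}\,\bar u'Uf_x$. By (16),
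$$W'\bar u=\lambda_1+\frac1d\sum_{t=2}^N\lambda_t,\qquad\sum_{t\le1}\|\lambda_t\|^2\ge\frac d2\|\lambda_1\|^2 .$$
Cauchy–Schwarz gives $\|W'\bar u\|^2\le3Nd^{-2}\sum_t\|\lambda_t\|^2$ and $\|\bar u\|_1^2\le N\sum u_t^2$. Using (9) and $UU'=I-WW'$,
$$c_0^2\,d\,\|U'\bar u\|^2\le\big(\|\bar u\|_1+\sqrt d\,\|W'\bar u\|\big)^2\le6N|u|_0^2 .$$
So this group contributes at most $6c_0^{-2}\varepsilon N\|f_x\|^2$.

*Chain sensors.* Group the readings into diagonals, according to the value of $t-j$. Different diagonals have independent main noise. Since $m=1$, a diagonal has at most one reading at each position $j$.

Let $u\in\mathbb R^d$ be the weights on a diagonal, set to zero at unread positions. Put $\Delta^2=\sum_{j<d}(u_j-u_{j+1})^2$. The variance is at least $\|u\|^2+\Lambda^2\Delta^2$.

Write $u=u^0+u^1$. If the diagonal is complete, let $u^0$ be the projection of $u$ onto the constant vectors. Otherwise let $u^0=0$. In both cases $\|u^1\|\le d\Delta$. The mean is therefore at most
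$$\sqrt d\,\|u^0\|\,|v_s'f_x|+d^{3/2}\Delta\,\|f_x\|$$
in absolute value, where $s$ lists the signs used. By Cauchy–Schwarz, the diagonal contributes at most
$$d\,(v_s'f_x)^2\,1\{\text{complete}\}+\varepsilon\|f_x\|^2 .$$

There are at most $N/d$ complete diagonals and at most $N$ nonempty ones. Dividing by $N$, and multiplying by $4$ to pass from $|u|_0$ to $|u|$, proves the second claim. ∎

### G. Proof of Theorem 2

**Open-loop schemes.** Apply (6) with $\Sigma_0$ equal to $25\rho^2I_k/k$ on the $x$-block and zero elsewhere. Put $y=25\rho^2N_*/k$. The function $\varphi$ is increasing and 1-Lipschitz, with $\varphi(t)\le\min(t,t^2)$. Lemma 3 and eigenvalue monotonicity give
$$b\lesssim y+k\min(\varepsilon y,\ \varepsilon^2y^2).$$
If $b\le q$, then $k\varepsilon^2\le1/b$. If $b\ge q$, then $k\varepsilon\le1$. In both cases $y\gtrsim b$, so $D_{\rm ol}\gtrsim qb/\rho^2$.

**An adaptive scheme.** Let $c$ be as in Lemma 3, and let $K$ be a large universal constant. Put
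$$B=K\max\{1/\varepsilon,\ b,\ \sqrt{qb/\varepsilon}\},\qquad t=\frac B{c\rho^2}.$$
The definition of $\varepsilon$ gives $B\lesssim qb/G(q,b)$ in each of the three ranges of $b$.

Each cycle first runs $(t,c\varepsilon I)$ and obtains an output $O$. It then runs $(t,c\,vv')$ with $v=O/\|O\|$. It raises an alarm if the second output exceeds $2\sqrt b$. In control, this has probability at most $\Gamma^{-2}$.

Let $\|f\|\ge\rho$, and put $\psi=\sqrt{B\varepsilon}\,\|f\|/\rho$, which is at least $8$ when $K\ge64$. For small $\varepsilon_0$, the transient in $O$ has norm at most $\psi/2$. With probability at least $0.9$, therefore,
$$O'f\ge\psi\|f\|/4\qquad\text{and}\qquad\|O\|\le2\psi+4\sqrt q .$$
On this event,
$$v'f\ge\frac{\|f\|}{24}\min\{1,\sqrt{B\varepsilon/q}\}.$$
The mean of the second output is then at least
$$\frac{\|f\|}\rho\Big(\frac1{24}\min\{\sqrt B,\ B\sqrt{\varepsilon/q}\}-\sqrt b\Big)\ge3\sqrt b$$
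for large $K$. So the cycle raises an alarm with probability above $1/4$. By (11), $D_{\rm ad}\lesssim B/\rho^2\lesssim qb/(\rho^2G(q,b))$. ∎
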